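\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Existence Proof for Mean Field Equilibria\\ in Discounted Nudge Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nudge systems, in which the users of a shared resource earn lottery tickets for socially useful behavior. Li, Xia, Geng, Ming, Shakkottai, Subramanian and Xie modeled such a system as a mean field game, and their main theorem is the existence of a mean field equilibrium (MFE). We give a short proof of this theorem. We treat the value function as one more unknown, allow the state distribution to have mass less than one, and write the consistency conditions as inequalities. The hypotheses of the fixed point theorem can then be read off directly, and one summation turns the inequalities into equalities. We need neither tightness nor the continuity of the value function or of the stationary distribution. We assume that the winning probabilities and their weighting are continuous, that the utility has bounded increments, and that the discount factor stays below one after probability weighting. The first two assumptions hold in the model of Li et al. The third is implicit in their proof, and we show that in their model it is equivalent to the existence of the value functions used to define the MFE.
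\end{abstract}

\section{Introduction}\label{sec:intro}

The operator of a societal network, such as a power grid or a transit system, would often like its users to move some of their demand away from the peak. One way to encourage this is to hand out coupons for doing so, and to use the coupons as tickets in a periodic lottery. What a coupon is worth then depends on how many the other users collect, so the users are playing a repeated game.

Li et al.~\cite{Li} proposed a model of this game with infinitely many agents, each of whom tracks a surplus of past wins and losses. Their main theorem states that the game has a stationary equilibrium in randomized policies. The surplus and its utility are both unbounded, and the proof passes through seven lemmas, most of which concern the dependence of some infinite horizon quantity on the agent's belief or policy. The purpose of this paper is to show that this dependence need not be studied.

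\subsection{Prospect Theory}
The agents of~\cite{Li} follow prospect theory \cite{TK,Prelec}. Their utility is S-shaped, and they perceive a probability $p$ as $\phi(p)$. The shape of the utility will play no role here. The weighting does play one, since the perceived probabilities of winning and losing need not add up to one. With a discount factor $\beta$, the future is effectively discounted by $\beta[\phi(p)+\phi(1-p)]$. We call the system \emph{discounted} if this number is less than one for every winning probability $p$ that can arise.

\subsection{Mean Field Games}
In a mean field game, an agent believes that the actions of its opponents are independent samples from a distribution $\rho$. The belief determines a value function, the value function determines the optimal policies, and a policy determines a stationary distribution of states and hence of actions. A mean field equilibrium (MFE) is reached when this last distribution is $\rho$ again. The customary existence proof follows this chain and establishes the continuity of each link.

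\subsection{Main Results}
Our results are the following.

\noindent(1) We prove that an MFE exists in every discounted system with continuous winning probabilities, a continuous weighting function and a utility of bounded increments (Theorem~\ref{thm:main}). The proof consists of one contraction estimate and one application of the Kakutani--Fan--Glicksberg theorem. The proof in~\cite{Li} also uses both ingredients. In addition it uses the Lipschitz continuity of the value function in $\rho$, Berge's maximum theorem, Doeblin's condition, a series expansion of the stationary distribution, the continuity of that distribution (through the Portmanteau and Skorokhod theorems), the compactness of the set of such distributions, and the continuity of the induced action distribution. We use none of these.

\noindent(2) We show that these assumptions lose nothing of the theorem of~\cite{Li}. Their lottery, weighting function and utility have the required continuity and increments. Discounting is not listed as a hypothesis of their theorem, but for their prospect utility it holds exactly when the value function exists for every belief, that is, when their best response map is defined (Lemma~\ref{lem:box} and Proposition~\ref{prop:nec}). An example shows that it cannot be dropped.

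\subsection{Related Work}
The model and the theorem are those of~\cite{Li}, who build on the framework with regeneration in~\cite{IJS}. Fixed point proofs of stationary equilibrium go back to Jovanovic and Rosenthal~\cite{JR}, who work with compact state spaces. From their approach we take the idea of advancing the state distribution by one step instead of solving for its stationary value. That approach is developed further in \cite{SBR,Wiecek}, where the continuity of the optimal value in the population distribution is a step of the proof. For unbounded state spaces, \cite{AJW} obtain compactness from conditions that force light tails, and \cite{Light} establishes existence when agents interact through finitely many aggregates. The shortest proofs that we know of, such as those in \cite{Elokda,GL}, concern finite state spaces, where mass cannot escape to infinity. These general results are formulated for agents who maximize an expected payoff, without probability weighting.

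Treating the continuation value as an unknown of the fixed point problem is standard in stochastic games \cite{Shapley,Takahashi}; see \cite{HS} for an account of this ``one-shot game'' approach. In mean field games, \cite{ZCD} describe an equilibrium by a one-step Bellman equation together with a one-step transition equation, in order to learn it in finite contractive models. Asking for inequalities and recovering equalities from an accounting identity recalls the use of free disposal and Walras' law in general equilibrium theory~\cite{AD}. Inequality constraints on sub-probability measures also appear in mean field games of optimal stopping~\cite{BDT}, where the missing mass represents agents who have left. The contribution here is to combine these devices, and to observe that regeneration forces the missing mass to be zero, so that no tightness argument is required.

\subsection{Organization}
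Sections~\ref{sec:model} and~\ref{sec:lottery} recall the model and the lottery. Section~\ref{sec:value} treats the Bellman equation. Section~\ref{sec:mfe} states the existence theorem and sets up the fixed point problem, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix. The existence theorem depends only on Appendices~\ref{app:value} and~\ref{app:mfe}.

\section{Mean Field Model}\label{sec:model}
We describe the model of~\cite{Li} as seen by one agent. Time is discrete.

\medskip
\noindent\textbf{Actions and Costs:} In each period the agent picks an action $a$ from a finite set $\A$ and pays a cost $\theta_a\in\R$. We write $\Delta$ for the simplex of probability distributions on $\A$.

\smallskip
\noindent\textbf{Lottery:} If the opponents draw their actions independently from $\rho\in\Delta$, then action $a$ wins the lottery with probability $p_{\rho,a}\in[0,1]$.

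\smallskip
\noindent\textbf{States:} The surplus $x$ moves to $x+w$ after a win and to $x-l$ after a loss, where $w,l>0$. It lies in a countable set $\X\subset\R$ that is closed under both moves.

\smallskip
\noindent\textbf{Utility and Weighting:} A surplus $x$ yields utility $u(x)$, and probabilities are perceived through a function $\phi:[0,1]\to[0,1]$. The choices made in~\cite{Li} are
\begin{equation}\label{eq:prospect}
u(x)=\begin{cases}x^\gamma,&x\ge0,\\-\varphi(-x)^\gamma,&x<0,\end{cases}
\qquad\qquad
\phi(p)=\exp\bigl(-(-\ln p)^\xi\bigr),\quad\phi(0)=0,
\end{equation}
with $0<\gamma<1$, $\varphi>1$ and $0<\xi\le1$. We allow any $u$ and $\phi$ that meet the assumptions below.

\smallskip
\noindent\textbf{Regeneration:} After each period the agent stays with probability $\beta\in(0,1)$. Otherwise it is replaced by a newcomer whose surplus has an arbitrary given distribution $\Psi$ on $\X$.

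\smallskip
\noindent\textbf{Policies:} A randomized policy is an element $\sigma\in\Delta^{\X}$. It plays $a$ with probability $\sigma_a(x)$ at surplus $x$.

\subsection{Discussion}
Our assumptions are as follows.
\begin{itemize}
\item[(A1)] The function $\phi$ is continuous, and each $p_{\rho,a}$ is continuous in $\rho$.
\item[(A2)] There is a $D<\infty$ with $|u(x+w)-u(x)|\le D$ and $|u(x-l)-u(x)|\le D$ for all $x\in\X$.
\item[(A3)] The system is discounted: $s_{\rho,a}:=\beta[\phi(p_{\rho,a})+\phi(1-p_{\rho,a})]<1$ for all $\rho\in\Delta$ and $a\in\A$.
\end{itemize}
The weighting function in~\eqref{eq:prospect} is continuous, and the rest of (A1) is checked in Section~\ref{sec:lottery}. Assumption (A2) holds for every Lipschitz utility, which is the class treated in the proofs of~\cite{Li}. It also holds for the utility in~\eqref{eq:prospect}, since the subadditivity of $t\mapsto t^\gamma$ gives $|u(x)-u(y)|\le(1+\varphi)|x-y|^\gamma$.

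In constructing the value function, \cite{Li} bound a combination with weights $\phi(p)$ and $\phi(1-p)$ by the larger of its two terms. This presupposes $\phi(p)+\phi(1-p)\le1$, which implies (A3). We return to the need for (A3) in Section~\ref{sec:value}.

\section{Lottery Scheme}\label{sec:lottery}
The lottery of~\cite{Li} has $M$ participants and $K<M$ prizes. A participant who plays $a$ receives $r_a>0$ coupons and draws an independent exponential random variable of rate $r_a$. The $K$ smallest draws win. Let $\pi(a,a_2,\dots,a_M)$ be the probability that the first participant wins when the actions are $a,a_2,\dots,a_M$. Then
\[
p_{\rho,a}=\sum_{a_2,\dots,a_M\in\A}\pi(a,a_2,\dots,a_M)\,\rho_{a_2}\cdots\rho_{a_M}.
\]
This is a polynomial in $\rho$, so it is continuous. The same is true of any other lottery whose odds are determined by the actions of its $M$ participants.

\section{Optimal Value Function}\label{sec:value}
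For $f:\X\to\R$, define
\begin{align*}
Q_\rho f(x,a)&=u(x)-\theta_a+\beta\bigl[\phi(p_{\rho,a})f(x+w)+\phi(1-p_{\rho,a})f(x-l)\bigr],\\
T_\rho f(x)&=\max_{a\in\A}Q_\rho f(x,a).
\end{align*}
The agent's Bellman equation is $V=T_\rho V$. As in~\cite{Li}, it is posed in the space
\[
\Phi=\Bigl\{f:\X\to\R\ :\ \sup_{x\in\X}\frac{|f(x)|}{\max\{|u(x)|,1\}}<\infty\Bigr\}.
\]
We say that \emph{the value function exists at $\rho$} if $T_\rho$ has a fixed point $V_\rho\in\Phi$ and $T_\rho^nf\to V_\rho$ pointwise for every $f\in\Phi$. In that case $V_\rho$ is the only fixed point in $\Phi$. These are the properties by which~\cite{Li} identify the value function.

\begin{lemma}\label{lem:box}
Under (A1)--(A3), the value function exists at every $\rho$. Moreover, there is a positive function $h\in\Phi$ such that every $T_\rho$ maps the box $B=\prod_{x\in\X}[-h(x),h(x)]\subset\Phi$ into itself.
\end{lemma}

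The following converse is not used in the existence proof. It shows that, for the utility in~\eqref{eq:prospect}, (A3) only excludes systems in which some value function fails to exist.

\begin{proposition}\label{prop:nec}
Suppose that (A2) holds and that $u(x)\to+\infty$ as $x\to+\infty$. If the value function exists at $\rho$, then $s_{\rho,a}<1$ for every $a$. If $s_{\rho,a}=1$ for some $a$, then $T_\rho$ has no fixed point in $\Phi$.
\end{proposition}

Appendix~\ref{app:disc} gives an instance of~\eqref{eq:prospect} that has no MFE for this reason. It also checks that (A3) holds for the parameters $\beta=0.92$ and $\xi=0.37$ of the numerical study in~\cite{Li}.

\subsection{Stationary distributions}
Under a belief $\rho$ and a policy $\sigma$, an agent who stays in the system moves according to the stochastic matrix
\[
P_{\rho,\sigma}(x,y)=\sum_{a\in\A}\sigma_a(x)\bigl[p_{\rho,a}1_{\{y=x+w\}}+(1-p_{\rho,a})1_{\{y=x-l\}}\bigr].
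\]
Taking regeneration into account, a probability distribution $\zeta$ on $\X$ is stationary if and only if
\begin{equation}\label{eq:stat}
\zeta(y)=(1-\beta)\Psi(y)+\beta\sum_{x\in\X}\zeta(x)P_{\rho,\sigma}(x,y)\qquad\text{for all }y\in\X.
\end{equation}
There is at most one such distribution, since any two satisfy $\|\zeta-\zeta'\|_1\le\beta\|\zeta-\zeta'\|_1$.

\section{Mean Field Equilibrium}\label{sec:mfe}
In~\cite{Li}, an MFE is a fixed point of a best response map with three components. Written out, the definition is the following.

\begin{definition}\label{def:mfe}
An MFE consists of a belief $\rho\in\Delta$, a policy $\sigma\in\Delta^{\X}$ and a probability distribution $\zeta$ on $\X$ such that
\begin{itemize}
\item[(i)] for every $x\in\X$, $\sigma(x)$ is supported on the maximizers of $Q_\rho V_\rho(x,\cdot)$;
\item[(ii)] $\zeta$ is the stationary surplus distribution under $\rho$ and $\sigma$, that is, \eqref{eq:stat} holds;
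\item[(iii)] $\rho_a=\sum_{x\in\X}\zeta(x)\sigma_a(x)$ for every $a\in\A$.
\end{itemize}
\end{definition}

\subsection{Existence of MFE}
\begin{theorem}\label{thm:main}
Under (A1)--(A3), there exists an MFE. In particular, the model of~\cite{Li}, given by~\eqref{eq:prospect} and the lottery of Section~\ref{sec:lottery}, has an MFE whenever its value function exists at every $\rho$.
\end{theorem}

We use Kakutani's theorem in the form due to Fan~\cite{Fan} and Glicksberg~\cite{Glicksberg}.
\begin{quote}\itshape
Let $\Gamma$ be a nonempty compact convex subset of a locally convex Hausdorff topological vector space. Let $F$ assign to each $z\in\Gamma$ a nonempty convex set $F(z)\subset\Gamma$, and suppose that the graph of $F$ is closed in $\Gamma\times\Gamma$. Then $z\in F(z)$ for some $z\in\Gamma$.
\end{quote}

Let $S$ be the set of sub-probability distributions on $\X$, that is, of all $\zeta\in[0,1]^{\X}$ with $\sum_{x\in E}\zeta(x)\le1$ for every finite $E\subset\X$. With the box $B$ of Lemma~\ref{lem:box}, put
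\[
\Gamma=\Delta\times\Delta^{\X}\times S\times B.
\]
We regard $\Gamma$ as a subset of a countable product of real lines, with the topology of coordinatewise convergence. It is nonempty and convex. It is compact because it is a closed subset of a product of compact intervals.

For $z=(\rho,\sigma,\zeta,V)\in\Gamma$, let $F(z)$ be the set of all $(\tilde\rho,\tilde\sigma,\tilde\zeta,\tilde V)\in\Gamma$ such that
\begin{align}
\tilde V(x)&=T_\rho V(x)&&\text{for all }x\in\X,\label{eq:FV}\\
\sum_{a\in\A}\tilde\sigma_a(x)\,Q_\rho V(x,a)&=T_\rho V(x)&&\text{for all }x\in\X,\label{eq:Fsigma}\\
\tilde\zeta(y)&\ge(1-\beta)\Psi(y)+\beta\sum_{x\in\X}\zeta(x)P_{\rho,\sigma}(x,y)&&\text{for all }y\in\X,\label{eq:Fzeta}\\
\tilde\rho_a&\ge\sum_{x\in\X}\zeta(x)\sigma_a(x)&&\text{for all }a\in\A.\label{eq:Frho}
\end{align}
Appendix~\ref{app:mfe} verifies that $F$ has a fixed point and that every fixed point gives an MFE.

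\begin{remark}
The inequality in~\eqref{eq:Frho} is what replaces tightness. A sequence of point masses that runs off to infinity converges to $0$ in $S$, so the series in~\eqref{eq:Frho} is not continuous on $\Gamma$. However, its value can only drop in the limit, and the inequality survives such a drop.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have given a short proof that a discounted nudge system, with continuous winning probabilities and weighting and a utility of bounded increments, has an MFE. This covers the model of~\cite{Li} whenever its best response map is defined. The correspondence that we use looks only one period ahead and one period back. The infinite horizon is dealt with after the fixed point has been found: uniqueness for the Bellman equation identifies the value function, and regeneration shows that the surplus distribution has full mass.

\appendix
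\section*{APPENDIX}

\section{Properties of the optimal value function}\label{app:value}
\noindent\textbf{Proof of Lemma~\ref{lem:box}}

By (A1), (A3) and the compactness of $\Delta$, we have $\kappa:=\max_{\rho,a}s_{\rho,a}<1$. Choose $L\ge1+\max_a|\theta_a|$ so large that $\lambda:=\kappa(1+D/L)<1$, and put $W=|u|+L$. Then $\Phi$ is the Banach space of functions for which the norm $\|f\|=\sup_x|f(x)|/W(x)$ is finite.

By (A2), both $W(x+w)$ and $W(x-l)$ are at most $W(x)+D\le(1+D/L)W(x)$. Hence, for $f,g\in\Phi$,
\[
|T_\rho f(x)-T_\rho g(x)|\le\max_{a}|Q_\rho f(x,a)-Q_\rho g(x,a)|\le\lambda\|f-g\|\,W(x).
\]
Also $\|T_\rho0\|\le1$, since $|u(x)-\theta_a|\le W(x)$. Thus $T_\rho$ is a contraction of $\Phi$, and Banach's fixed point theorem gives the first claim. Since $\|T_\rho f\|\le1+\lambda\|f\|$, the ball $\|f\|\le1/(1-\lambda)$ is mapped into itself. This ball is the box $B$ with $h=W/(1-\lambda)$.\qed

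\section{Existence of MFE}\label{app:mfe}
\noindent\textbf{Proof of Theorem~\ref{thm:main}}

For $z=(\rho,\sigma,\zeta,V)\in\Gamma$, write $m=\sum_x\zeta(x)\le1$. The right sides of~\eqref{eq:Fzeta} add up to $1-\beta+\beta m\le1$, and those of~\eqref{eq:Frho} add up to $m$.

\emph{The set $F(z)$ is nonempty and convex.} Take $\tilde V=T_\rho V$, which is in $B$ by Lemma~\ref{lem:box}. Let $\tilde\sigma(x)$ be a point mass at a maximizer of $Q_\rho V(x,\cdot)$. Let $\tilde\zeta$ be the right side of~\eqref{eq:Fzeta}, and let $\tilde\rho$ be the right side of~\eqref{eq:Frho} with $1-m$ added to one coordinate. This gives a point of $F(z)$. The set is convex because \eqref{eq:FV}--\eqref{eq:Frho} are linear constraints on $(\tilde\rho,\tilde\sigma,\tilde\zeta,\tilde V)$.

\emph{The graph of $F$ is closed.} By (A1), $Q_\rho V(x,a)$ and $T_\rho V(x)$ are continuous functions of $\rho$, $V(x+w)$ and $V(x-l)$. So each equation in~\eqref{eq:FV} and~\eqref{eq:Fsigma} defines a closed subset of $\Gamma\times\Gamma$. The series in~\eqref{eq:Fzeta} and~\eqref{eq:Frho} have nonnegative terms, so each of these inequalities holds if and only if it holds for every finite partial sum. The partial sums are continuous on $\Gamma$. The graph is therefore an intersection of closed sets.

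By the Fan--Glicksberg theorem, $F$ has a fixed point $(\rho,\sigma,\zeta,V)$. It satisfies \eqref{eq:FV}--\eqref{eq:Frho} with the tildes removed.

\emph{The fixed point gives an MFE.} Since $V\in B\subset\Phi$, \eqref{eq:FV} and Lemma~\ref{lem:box} give $V=V_\rho$. Then \eqref{eq:Fsigma} is condition (i) of Definition~\ref{def:mfe}. Summing~\eqref{eq:Fzeta} over $y$ gives
\[
m\ge1-\beta+\beta m,
\]
so $m=1$. Consequently both sides of~\eqref{eq:Fzeta} add up to one, and so do both sides of~\eqref{eq:Frho}. None of these inequalities can then be strict, which gives (ii) and (iii).

Finally, the model of~\cite{Li} satisfies (A1) and (A2) by Sections~\ref{sec:model} and~\ref{sec:lottery}. If its value function exists at every $\rho$, then it satisfies (A3) by Proposition~\ref{prop:nec}. This last step, which only identifies the scope of the theorem, is the one place where Appendix~\ref{app:disc} is needed.\qed

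\section{The discounting assumption}\label{app:disc}
\noindent\textbf{Proof of Proposition~\ref{prop:nec}}

Let $V\in\Phi$ be a fixed point of $T_\rho$, and let $c=\liminf_{x\to+\infty}V(x)/u(x)$. The ratio $V(x)/u(x)$ is bounded for large $x$, so $c$ is finite. By (A2), $u(x+w)/u(x)$ and $u(x-l)/u(x)$ tend to $1$. Hence $V(x+w)/u(x)$ and $V(x-l)/u(x)$ both have lower limit at least $c$. Dividing $V(x)\ge Q_\rho V(x,a)$ by $u(x)$ and letting $x\to+\infty$ gives $c\ge1+s_{\rho,a}c$, that is,
\[
(1-s_{\rho,a})\,c\ge1\qquad\text{for every }a\in\A.
\]
So no $s_{\rho,a}$ equals $1$, which is the second claim. Moreover, the numbers $s_{\rho,a}$ are either all less than $1$ or all greater than $1$, according to the sign of $c$. In the latter case $T_\rho(V+1)\ge V+1$. Since $T_\rho$ is monotone, $T_\rho^n(V+1)\ge V+1$ for all $n$, whereas $T_\rho^nV=V$. These two sequences cannot have the same limit, so the value function does not exist at $\rho$.\qed

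\medskip
\noindent\textbf{A system with no MFE.}
Take~\eqref{eq:prospect} with $\xi<1$, a single action and $K=1$. There is only one belief, and the winning probability is $1/M$. With $t=\ln M$, we have $\phi(1/M)=e^{-t^\xi}$ and
\[
1-\phi(1-1/M)\le\bigl(-\ln(1-1/M)\bigr)^\xi\le(2/M)^\xi=2^\xi e^{-\xi t}.
\]
Thus $\phi(1/M)+\phi(1-1/M)>1$ for large $M$. Let $\beta\in(0,1)$ be the reciprocal of this sum. By Proposition~\ref{prop:nec}, the Bellman equation has no solution in $\Phi$, so there is no MFE.

\medskip
\noindent\textbf{The parameters of the numerical study in~\cite{Li}.}
Let $\xi=0.37$ and $\beta=0.92$. By symmetry, and since $\phi(0)+\phi(1)=1$, it suffices to consider $p=e^{-t}$ with $t\ge\ln2$. For $t\in[t_1,t_2]$, the inequality $-\ln(1-p)\ge p$ gives
\[
\phi(p)+\phi(1-p)\le\exp(-t_1^\xi)+\exp(-e^{-\xi t_2}).
\]
On each interval between consecutive points of $\ln2,\,2,\,4,\,6,\,7.5,\,9,\,10.5,\,12,\,\infty$, the right side evaluates to less than $1.0865$. Since $0.92\times1.0865<1$, (A3) holds for every lottery.

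\begin{thebibliography}{99}

\bibitem{AJW} S. Adlakha, R. Johari, and G. Y. Weintraub. 2015. Equilibria of dynamic games with many players: Existence, approximation, and market structure. \emph{Journal of Economic Theory} 156, 269--316.

\bibitem{AD} K. J. Arrow and G. Debreu. 1954. Existence of an equilibrium for a competitive economy. \emph{Econometrica} 22, 265--290.

\bibitem{BDT} G. Bouveret, R. Dumitrescu, and P. Tankov. 2020. Mean-field games of optimal stopping: A relaxed solution approach. \emph{SIAM Journal on Control and Optimization} 58, 1795--1821.

\bibitem{Elokda} E. Elokda, S. Bolognani, A. Censi, F. D\"orfler, and E. Frazzoli. 2021. Dynamic population games: A tractable intersection of mean-field games and population games. arXiv:2104.14662.

\bibitem{Fan} K. Fan. 1952. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proceedings of the National Academy of Sciences} 38, 121--126.

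\bibitem{Glicksberg} I. L. Glicksberg. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.

\bibitem{GL} X. Guo and M. Lauri\`ere. 2026. Optimization frameworks \& learning algorithms for discrete-time mean field games. arXiv:2611.01754.

\bibitem{HS} W. He and Y. Sun. 2013. Stationary Markov perfect equilibria in discounted stochastic games. arXiv:1311.1562.

\bibitem{IJS} K. Iyer, R. Johari, and M. Sundararajan. 2014. Mean field equilibria of dynamic auctions with learning. \emph{Management Science} 60, 2949--2970.

\bibitem{JR} B. Jovanovic and R. W. Rosenthal. 1988. Anonymous sequential games. \emph{Journal of Mathematical Economics} 17, 77--87.

\bibitem{Li} J. Li, B. Xia, X. Geng, H. Ming, S. Shakkottai, V. Subramanian, and L. Xie. 2015. Mean field games in nudge systems for societal networks. arXiv:1503.02951.

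\bibitem{Light} B. Light. 2026. Computing and learning stationary mean field equilibria with low-dimensional interactions: Algorithms and applications. arXiv:2502.12024, version of September 2026.

\bibitem{Prelec} D. Prelec. 1998. The probability weighting function. \emph{Econometrica} 66, 497--527.

\bibitem{SBR} N. Saldi, T. Ba\c{s}ar, and M. Raginsky. 2016. Markov--Nash equilibria in mean-field games with discounted cost. arXiv:1612.07878.

\bibitem{Shapley} L. S. Shapley. 1953. Stochastic games. \emph{Proceedings of the National Academy of Sciences} 39, 1095--1100.

\bibitem{Takahashi} M. Takahashi. 1964. Equilibrium points of stochastic non-cooperative $n$-person games. \emph{Journal of Science of the Hiroshima University, Series A-I} 28, 95--99.

\bibitem{TK} A. Tversky and D. Kahneman. 1992. Advances in prospect theory: Cumulative representation of uncertainty. \emph{Journal of Risk and Uncertainty} 5, 297--323.

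\bibitem{Wiecek} P. Wi\k{e}cek. 2023. Multiple-population discrete-time mean field games with discounted and total payoffs: The existence of equilibria. arXiv:2304.02998.

\bibitem{ZCD} C. Zhang, X. Chen, and X. Di. 2024. A single online agent can efficiently learn mean field games. arXiv:2405.03718.

\end{thebibliography}
\end{document}
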